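# Worst-case efficiency of rank-based estimation in semiparametric additive models of proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** In an additive model with a fixed number of components, Wilcoxon rank regression estimates the linear part with efficiency at least 0.864 relative to least squares. We let the spline dimension be a fraction $\kappa<1$ of the sample size. We assume that the covariates form known independent groups of bounded size, that the components have smoothness above 1/2 and satisfy a signal condition, and that the errors have finite Fisher information. A rank-based procedure of thresholding and refitting then recovers the structure of the model, and its slope estimates for a fixed group are asymptotically normal. For errors with finite variance, let $e(\kappa)$ be the worst-case efficiency relative to least squares on the same spline space. The bound 0.864 fails, even for normal errors, but a dimension-free bound survives: $e(\kappa)\ge 3/5$ for every $\kappa<1$, and 3/5 cannot be replaced by 0.783. We find $e(\kappa)$ in closed form for $0.45\le\kappa\le\pi/6$, and we determine its first-order behaviour as $\kappa\to0$ and as $\kappa\to1$.

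**Keywords** Semiparametric additive model · Model identification · Rank regression · B-spline · Proportional asymptotics · Asymptotic relative efficiency

## 1 Introduction

We study the additive model

$$Y_i=u+\sum_{j=1}^p f_{0j}(X_{ij})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_{ij}\in[0,1]$ and $Ef_{0j}(X_{ij})=0$. Each component may be zero, linear or nonlinear. The aim is to find out which, and to estimate the slopes of the linear components.

Zhang et al. (2011) and Lian (2012) identified this structure by penalized least squares (LS). Lian et al. (2015) and Li et al. (2019) treated sparse models with many covariates. Yang et al. (2019) used the Wilcoxon loss with $p$ fixed. Their main conclusion is that the slopes are asymptotically normal, with asymptotic relative efficiency (ARE) at least 0.864 against LS. This is the constant of Hodges and Lehmann (1956). For fixed $p$ and known structure, Yu et al. (2011) obtained semiparametric efficiency.

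Later work on rank regression covers sparse models (Wang et al. 2020; Yang et al. 2026) and general scores with the cube of the dimension of smaller order than $n$ (Tu et al. 2026). In these results the fitted model is small relative to $n$. An additive model can easily leave that regime. At smoothness $r$, each nonlinear component uses about $n^{1/(2r+1)}$ basis functions, so about $n^{2r/(2r+1)}$ components make the dimension proportional to $n$.

In the proportional regime, the theory of M-estimators shows that classical variance formulas fail (El Karoui et al. 2013; Donoho and Montanari 2016). Asymptotic normality is studied by Lei et al. (2018), Bellec et al. (2022) and Louart (2026). Lahiry and Sur (2024) analysed the Lasso and ridge regression for block dependent designs, including additive models with finite basis expansions, and Tsuda and Imaizumi (2024) added robust losses. These works do not give the worst-case efficiency of rank regression.

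In this paper the covariates form known independent groups of bounded size, and the ratio of the spline dimension to $n$ tends to $\kappa\in[0,1)$. A single group is the model of Yang et al. (2019). Under the assumptions of Sect. 3.1 we extend their four theorems, with thresholding and refitting in place of the two-fold SCAD penalty. The main result is Theorem 4, on errors with finite variance. It shows that the worst-case ARE falls below 0.864 for all small $\kappa>0$, stays above 3/5 for every $\kappa<1$, and tends to one as $\kappa\to1$. It also gives the exact worst case on an interval of values of $\kappa$.

Several tools are borrowed. We use Gordon's inequality in the form of Thrampoulidis et al. (2014), and the Lindeberg method for min–max values as in Chatterjee (2006), Han and Shen (2023) and Lahiry and Sur (2024). The use of sample splitting with residualized covariates follows Chernozhukov et al. (2018). The LS inflation factor $1/(1-\kappa)$ is familiar from Cattaneo et al. (2018).

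Section 2 defines the procedure and Sect. 3 states the results. Section 4 discusses computation, Sect. 5 evaluates the formulas, and Sect. 6 concludes. The proofs are in the Appendix.

## 2 Rank-based regression for additive models

Let $\varphi$ be a continuously differentiable function on $(0,1)$ with $\varphi'>0$, $\int\varphi=0$, $\int\varphi^2=1$ and $|\varphi(u)|\le C\log[1/\{u(1-u)\}]$. For residuals with order statistics $e_{(i)}$, the dispersion of Jaeckel (1972) is

$$D(e)=\sum_{i=1}^n\varphi_i e_{(i)},\qquad \varphi_i=n\int_{(i-1)/n}^{i/n}\varphi .$$

The Wilcoxon score $\varphi(u)=\sqrt{12}(u-1/2)$ gives $D(e)=\sqrt3\,n^{-1}\sum_{i<j}|e_i-e_j|$, which is proportional to the loss of Yang et al. (2019).

The covariates are divided into known groups $I_0,\dots,I_J$. Write $X^{(1)}$ and $X^{(2)}$ for the covariates of $I_0$ with nonlinear and nonzero linear components, respectively. The parameter of interest is the slope vector $\beta_0$ of $X^{(2)}$.

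We use splines of order $q$ with $K\asymp n^{1/(2r+1)}$ equally spaced interior knots. Let $\|f\|$ and $\|f\|_*$ be the $L^2[0,1]$ distances from $f$ to the constant and the affine functions. Put

$$N=\lceil n/\log n\rceil,\qquad B=\log n,\qquad \lambda_n=n^{-r/(2r+1)}(\log n)^{r+2}.$$

*Step 1 (pilot).* Split the first $N$ observations into halves. Let $K_1$ be the largest integer with $K_1\le K$ and $p(K_1+q)\le c_0N$, where $c_0$ is a small absolute constant. On the first half, minimize the Wilcoxon loss over additive splines with $K_1$ knots whose sum within each group is bounded by $B$ in absolute value. On the second half, treat each group in turn: subtract the fits of the other groups, and minimize the Wilcoxon loss over the group's additive splines with $K$ knots. Call the resulting components $\tilde f_j$.

*Step 2 (identification).* Declare component $j$ zero if $\|\tilde f_j\|\le\lambda_n$. Otherwise declare it linear if $\|\tilde f_j\|_*\le\lambda_n$, and nonlinear if not.

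*Step 3 (refit).* Use the selected structure. Let $\tilde\beta$ contain the slopes of the best affine approximations to the $\tilde f_j$ belonging to $X^{(2)}$. Let $\hat\eta$ be the LS additive spline regression of $X^{(2)}$ on $X^{(1)}$, with intercept, in the pilot sample. For $i>N$ put

$$V_i=X_i^{(2)}-\hat\eta(X_i^{(1)}),\qquad Y_i^*=Y_i-\sum_{j\in I_0\ \mathrm{nonlinear}}\tilde f_j(X_{ij})-\tilde\beta^TX_i^{(2)}+\frac{U_i}{\log n},$$

where the $U_i$ are independent standard logistic variables. Let $Z_i$ collect the linear terms and spline bases selected in $I_1,\dots,I_J$. Define

$$(\hat t,\hat\gamma)\in\arg\min_{t,\gamma}D(Y^*-Vt-Z\gamma),\qquad \hat\beta=\tilde\beta+\hat t.\tag{2}$$

Replacing $D$ in (2) by the centred sum of squares defines $\hat\beta_{LS}$.

## 3 Theoretical properties

### 3.1 Asymptotic properties

Let $\eta(X^{(1)})$ be the $L^2$ projection of $X^{(2)}$ onto the additive functions of $X^{(1)}$. The observations are i.i.d. for each $n$, and the constants below do not depend on $n$.

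(A1) The groups are independent and have bounded size. Each has a density on its unit cube lying between two positive constants. The law and the components of $I_0$ do not depend on $n$, and $p\le Cn/K$.

(A2) The $f_{0j}$ and the components of $\eta$ lie in a fixed Hölder ball of order $r>1/2$, and $q\ge r+2$.

(A3) The matrix $\Sigma=\mathrm{Cov}\{X^{(2)}-\eta(X^{(1)})\}$ is positive definite.

(A4) The error is independent of the covariates. It has a fixed, positive, absolutely continuous density $h$ with $\int h'^2/h<\infty$.

(A5) Each of $\|f_{0j}\|$ and $\|f_{0j}\|_*$ is either zero or larger than $2\lambda_n$.

(A6) Under the true structure, let $d$ be the dimension of $Z_i$. Let $\Delta_i$ be the residual of $\sum_{j\notin I_0}f_{0j}(X_{ij})$ after $L^2$ projection onto $(1,Z_i)$. Then $d/n\to\kappa\in[0,1)$ and $E\Delta_i^2\to\omega^2$.

Under (A1) and (A2), $E\Delta_i^2\le CpK^{-2r}$ is bounded, but it need not tend to zero. When $J=0$, (A1)–(A4) are the assumptions of Yang et al. (2019), (A5) holds for large $n$, and $\kappa=\omega=0$.

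**Theorem 1** *Assume (A1), (A2) and (A4). Run Step 1 with any $N\in[n/\log n,n]$ and any $B$ satisfying $1+\max_k\sup|\sum_{j\in I_k}f_{0j}|\le B\le\log n$. With probability tending to one,*

$$\max_{j\le p}\|\tilde f_j-f_{0j}\|\le CB(n/N)^{r+1/2}n^{-r/(2r+1)}.$$

Taking $N=n$ and $B$ constant gives the univariate rate for all components simultaneously. From now on $N$ and $B$ are as in Sect. 2.

**Theorem 2** *Under (A1), (A2), (A4) and (A5), Step 2 classifies all $p$ components correctly with probability tending to one.*

To describe the limiting variance, let $\varepsilon_\omega$ be $\varepsilon$ plus an independent $N(0,\omega^2)$ variable. Let $Q_t$ be the quantile function of $\varepsilon_\omega+tG$, where $G$ is an independent standard normal variable. For $\kappa>0$, the function

$$t\mapsto\min\Big\{\int_0^1\varphi\,(Q-Q_0):\ Q\text{ nondecreasing},\ \int_0^1(Q-Q_t)^2\le\kappa t^2\Big\}\tag{3}$$

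has a unique minimizer $t_\kappa$ on $[0,\infty)$, by Lemma 1 below. Set $v=t_\kappa^2/\kappa$. For $\kappa=0$ set $v=\{\int\varphi'(F)f^2\}^{-2}$, where $F$ and $f$ are the distribution function and density of $\varepsilon_\omega$.

**Theorem 3** *Under (A1)–(A6),*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N(0,v\Sigma^{-1}).$$

*For the Wilcoxon score and $0<\kappa\le\pi/6$, $v$ is the unique positive root of*

$$E\exp\Big\{-\frac{(\varepsilon_\omega-\varepsilon_\omega')^2}{4\kappa v}\Big\}=\sqrt{\frac{\pi\kappa}{3}},\tag{4}$$

*where $\varepsilon_\omega'$ is an independent copy of $\varepsilon_\omega$.*

*Remark 1* No moment of $\varepsilon$ is needed. For $J=0$ and the Wilcoxon score, $v=1/\{12(\int h^2)^2\}$, as in Yang et al. (2019). The variables $U_i$ can be omitted if $h'/h$ and $h''/h$ are bounded, because Lemma 3 then holds for $h$ itself.

### 3.2 Asymptotic relative efficiency

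As in Yang et al. (2019), the ARE is the ratio of asymptotic variances at the same sample size.

**Theorem 4** *Assume (A1)–(A6) and $\sigma^2=\mathrm{Var}(\varepsilon)<\infty$. Then $\sqrt n(\hat\beta_{LS}-\beta_0)$ is asymptotically normal with mean zero and covariance $(\sigma^2+\omega^2)(1-\kappa)^{-1}\Sigma^{-1}$, so that*

$$\mathrm{ARE}(\hat\beta,\hat\beta_{LS})=\frac{\sigma^2+\omega^2}{(1-\kappa)v}.$$

*For the Wilcoxon score, let $e(\kappa)$ be the infimum of this ratio over $\omega\ge0$ and all error laws with finite variance satisfying (A4). Then the following hold.*

(i) *$e(\kappa)\ge3/5$ for every $\kappa\in[0,1)$. For normal errors there is a $\kappa$ at which the ARE is below 0.783.*

(ii) *$e(\kappa)\ge(0.864-\kappa)/(1-\kappa)$ for $\kappa\le\pi/6$, and $e(\kappa)=0.864-0.136\kappa+o(\kappa)$ as $\kappa\to0$.*

(iii) *For $0.45\le\kappa\le\pi/6$,*

$$e(\kappa)=-\frac{\kappa}{1-\kappa}\log\Big(2\sqrt{\frac{\pi\kappa}{3}}-1\Big).$$

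*The infimum is approached by laws close to a symmetric two-point law.*

(iv) *As $\kappa\to1$,*

$$e(\kappa)=1-\frac{1+o(1)}{\log\{1/(1-\kappa)\}}.$$

Thus the worst case is not monotone in the dimension. The least favourable law also changes. It is the parabolic density at $\kappa=0$ and a two-point law at $\kappa=1/2$, and the normal law attains the expansion in (iv).

*Remark 2* The loss of efficiency can be avoided by taking the normal scores $\varphi=\Phi^{-1}$. The inequality of Chernoff and Savage (1958) then carries over to give $\mathrm{ARE}\ge1$ under the assumptions of Theorem 4. The short argument is at the end of the Appendix.

## 4 Algorithm implementation and tuning parameters

Every minimization in Sect. 2 is convex, and the Wilcoxon version of (2) is a linear program. The choices of $K$ and $\lambda_n$ require the smoothness $r$, but no knowledge of the error law. Our choices of $N$, $B$, $\lambda_n$ and $c_0$ serve the asymptotic theory and have not been calibrated for finite samples.

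## 5 Numerical examples

The following values come from the formulas, with $\omega=0$ and the Wilcoxon score. No simulation is involved. For normal errors and $\kappa\le\pi/6$, (4) gives $\mathrm{ARE}=(3/\pi-\kappa)/(1-\kappa)$. The last three columns use (19) below with $a=1,1.5,2$.

| $\kappa$ | 0 | 0.25 | 0.5 | 0.813 | 0.899 | 0.960 |
|---|---|---|---|---|---|---|
| ARE for normal errors | 0.955 | 0.940 | 0.910 | 0.798 | 0.782 | 0.793 |

At $\kappa=1/2$ the exact worst case is $-\log(\sqrt{2\pi/3}-1)\approx0.805$. For standard Cauchy errors, $v$ rises from $\pi^2/3\approx3.29$ at $\kappa=0$ to about 20.0 at $\kappa=1/2$.

## 6 Concluding remarks

For independent groups of covariates, Wilcoxon regression keeps a worst-case guarantee against LS at every dimension ratio below one, with a smaller constant than in fixed dimension. We have located the best constant between 0.6 and 0.783 but have not found its exact value. Dependence between groups, and comparisons with estimators that shrink the nuisance coefficients, are not covered.

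## Appendix

Constants $C,c>0$ may change from line to line. We write $|\cdot|$ for the Euclidean norm of a data vector and for the $L^2$ norm of a random variable. Put $\rho=-h'/h$ and $\bar\kappa=1-\kappa$. Note that $K\le n^{1/2-c}$.

By (A1), the variance of an additive function $\sum_jg_j$ of one group is comparable to $\sum_j\|g_j\|^2$. A centred additive spline $g$ of one group satisfies $\sup|g|\le C\sqrt K|g|$. The functions in (A2) are uniformly within $CK^{-r}$ of splines (de Boor 2001).

We may therefore take the block $Z_{ik}$ of group $k\ge1$ to be centred with identity covariance. We write $\Delta_i=\sum_k\Delta_{ik}$ with $\Delta_{ik}$ centred, and

$$|Z_{ik}|^2\le CK,\quad EZ_{ik}\Delta_{ik}=0,\quad E\Delta_{ik}^2\le CK^{-2r},\quad \sup|\Delta_{ik}|\le CK^{1/2-r}.\tag{5}$$

The coefficient $\gamma$ is measured from its population projection value.

We first treat a population problem. Work on a space carrying $\varepsilon$, three standard normal variables and a uniform variable, all independent. With $Q$ denoting quantile functions, define for $\xi\in L^2$

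$$\Lambda(\xi)=\int_0^1\varphi\,(Q_{\varepsilon+\xi}-Q_\varepsilon),\qquad m(\xi,b)=\min_{|g|\le b}\Lambda(\xi+g).$$

Monotone rearrangement contracts $L^2$ distances, so $\Lambda$ is finite and 1-Lipschitz.

The integral defining $\Lambda$ is continuous under convergence in law of $(\varepsilon,\xi)$ with $E\xi^2$ bounded. Indeed, the quantile differences converge almost everywhere and are bounded in $L^2$, so they converge weakly. Applied to empirical laws, this shows that $\Lambda(\xi)$ is the limit of $n^{-1}\{D(\varepsilon+\xi)-D(\varepsilon)\}$ for i.i.d. copies. Hence $\Lambda$ is convex. For $\xi$ not involving the uniform variable, it also gives

$$n^{-1}\min_{|g|\le b\sqrt n}\{D(\varepsilon+\xi+g)-D(\varepsilon)\}\to m(\xi,b)\quad\text{a.s.}\tag{6}$$

For the upper bound in (6), use rescaled i.i.d. copies of an optimal $g$. For the lower bound, take a subsequential weak limit of the empirical laws of $(\varepsilon_i,\xi_i,g_i)$, and realize it using the uniform variable.

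**Lemma 1** (a) *Let $\xi$ be centred normal, possibly zero, and independent of $\varepsilon$. Let $W=\varepsilon+\xi$ have distribution function $F$, and let $b^2<\mathrm{Var}\,W\le\infty$. The minimizer $g$ is unique, $|g|=b$, and $T=W+g$ is a nondecreasing function of $W$.*

*There is a unique $\psi\in\partial\Lambda(\xi+g)$ with $E\psi g=-b|\psi|$. It is a centred function of $W$, and $0<\nu:=|\psi|\le1$. The function $m$ is differentiable at $(\xi,b)$, one-sidedly in $b$ if $b=0$, with derivative $(\psi,-\nu)$. If $w-b\varphi\{F(w)\}$ is nondecreasing, then $\psi=\varphi\{F(W)\}$.*

(b) *The function $\ell(t)=m(\omega G_1+tG_2,\sqrt\kappa\,t)$ is convex on $[0,\infty)$ and tends to infinity. Put $\alpha=E\psi\rho(\varepsilon)$. For $\kappa>0$, $\ell$ has a unique minimizer, characterized by $t\alpha=\sqrt\kappa\,\nu$. For $\kappa=0$, it is minimized at $t=0$. At these minimizers, $\alpha>0$ and $v=\nu^2/\alpha^2$.*

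*Proof* (a) A minimizer exists by weak compactness. Replacing $g$ by $Q_{W+g}\{F(W)\}-W$ preserves $\Lambda$ and does not increase the norm. Since $b^2<\mathrm{Var}\,W$, $T$ is not constant, so $\int\varphi\arctan(Q_T)>0$. If $|g|<b$, subtracting a small multiple of $\arctan T$ would lower $\Lambda$. Thus every minimizer has norm $b$. Strict convexity of the ball gives uniqueness, and the rearrangement then gives monotonicity.

By the minimax theorem, with $\Lambda^*$ the convex conjugate,

$$m(\xi,b)=\max_{|\psi|\le1}\{E\psi\xi-b|\psi|-\Lambda^*(\psi)\}.\tag{7}$$

The maximizers are the $\psi\in\partial\Lambda(\xi+g)$ with $E\psi g=-b|\psi|$. For bounded Lipschitz $k$, perturbing $T$ by small multiples of $\pm k(T)$ gives

$$E\psi k(T)=\int\varphi\,k(Q_T).\tag{8}$$

Taking $k=1$ and $k=\arctan$ shows that $\psi$ is centred and nonzero. If $b>0$, then $\psi$ is a negative multiple of $g$, and (8) fixes the multiple. If $b=0$, then (8) gives $E(\psi\mid W)=\varphi\{F(W)\}$. This has norm one, so it equals $\psi$.

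Let $(\xi_k,b_k)\to(\xi,b)$. By uniqueness and upper semicontinuity, the maximizers in (7) converge weakly to $\psi$. Their norms converge too. For $b>0$ this follows from convergence of the values and lower semicontinuity of both $|\cdot|$ and $\Lambda^*$. For $b=0$ it follows from $|\psi|=1$. So the maximizers converge in norm, which gives differentiability.

Under the last hypothesis, $g=-b\varphi\{F(W)\}$ lowers $\Lambda$ by exactly $b$. It is optimal because $\Lambda$ is 1-Lipschitz, and (8) gives $\nu=1$.

(b) Convexity follows from that of $\Lambda$. Suppose $\ell(t_k)$ stays bounded above while $t_k\to\infty$. Along a subsequence, $(\omega G_1+t_kG_2+g_k)/t_k$ converges weakly to some $x=G_2+g$ with $|g|\le\sqrt\kappa<1$. Thus $x$ is not constant. Convexity and weak lower semicontinuity give $\Lambda(Ax)\le0$ for all $A>0$. But $\Lambda(Ax)/A\to\int\varphi Q_x>0$ as $A\to\infty$, a contradiction.

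Integration by parts, first for smooth functions of $W$ and then by density, gives $E\psi G_2=t\alpha$. Hence $\ell'(t)=t\alpha-\sqrt\kappa\,\nu$. For $\kappa=0$ we have $\alpha=\int\varphi'(F)f^2>0$, where $f=F'$, and the claims follow.

For $\kappa>0$ we have $\ell'(0)<0$. Suppose $0<t_1<t_2$ are both minimizers, with optimal $g_1,g_2$. Their average is optimal at $(t_1+t_2)/2$, so it has full norm. Thus $g_1$ and $g_2$ are proportional. They are functions of $W_{t_1}$ and $W_{t_2}$ respectively, and this pair has a positive density on $\mathbb R^2$. So both are constant, contradicting (a).

Finally, $\ell$ differs from (3) by a constant, and $t_\kappa^2/\kappa=\nu^2/\alpha^2$. ∎

In Lemmas 2–5, $n$ denotes the size of the refitting sample, which is asymptotic to the full size. Let $\Pi$ be the convex hull of the permutations of $(\varphi_i)$. Then $D(e)=\max_{\psi\in\Pi}\psi^Te$. On $\Pi$ we have $|\psi|\le\sqrt n$ and $\max_i|\psi_i|\le C\log n$. Put

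$$\varrho=\sqrt{K/n}\,\log n,\qquad \Gamma=\{\gamma:\max_k|\gamma_k|\le\varrho\},\qquad R(\psi)=\min_{\gamma\in\Gamma}\psi^T(\Delta-Z\gamma),$$

$$\mathcal L(y)=\min_{\gamma\in\Gamma}D(y+\Delta-Z\gamma)=\max_{\psi\in\Pi}\{\psi^Ty+R(\psi)\}.$$

Let $\psi(y)$ be a measurable choice of maximizer; it is a subgradient of $\mathcal L$ at $y$. Let $G\sim N(0,I_n)$ be independent of everything else. For $\tau\ge0$, define the convex set

$$\mathcal N_\tau(\delta)=\{\psi\in\Pi:\psi^T(\varepsilon+\tau G)+R(\psi)\ge\mathcal L(\varepsilon+\tau G)-\delta n\}.$$

Write $\ell_\tau,\nu_\tau,\alpha_\tau$ for the quantities of Lemma 1(b) with $\omega^2+\tau^2$ in place of $\omega^2$, the last two taken at the minimizer.

**Lemma 2** *For fixed $\tau$, $n^{-1}\{\mathcal L(\varepsilon+\tau G)-D(\varepsilon)\}\to\min\ell_\tau$ in probability. In probability, as $n\to\infty$ and then $\delta\to0$, uniformly over $\mathcal N_\tau(\delta)$,*

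$$|\psi|/\sqrt n\to\nu_\tau,\qquad \psi^T\rho(\varepsilon)/n\to\alpha_\tau,\qquad \psi^TG/n\to\tau\alpha_\tau ,$$

*and $n^{-1/2}\mathrm{diam}\,\mathcal N_\tau(\delta)\to0$. Moreover, $\alpha_\tau\to\alpha_0=\alpha$ as $\tau\to0$.*

*Proof* Let $e=\varepsilon+a\rho(\varepsilon)+\tau G$ and

$$M_n(a,\tau,\mu)=n^{-1}\Big[\max_{\psi\in\Pi}\{\psi^Te+R(\psi)-\mu\sqrt n|\psi|\}-D(\varepsilon)\Big].$$

*Replacement by normal variables.* Condition on $(\varepsilon,G)$. Cover $\Pi$ and $\Gamma$ by $\exp(Cn\log n)$ closed cells of diameter $n^{-2}$. Keep one point in each cell, choosing in $\Pi$ a maximizer of $\psi^Te-\mu\sqrt n|\psi|$. This changes $M_n$ by $o(1)$ in mean.

Now replace the finite maximum and minimum by log-sum-exp functions with inverse temperature $\zeta=\log^2n$. The further error in $M_n$ is $O(1/\log n)$.

Replace the blocks $(Z_{ik},\Delta_{ik})$ one at a time by normal vectors with the same covariance. A block enters the objective through $x_{\psi\gamma}=\psi_i(\Delta_{ik}-Z_{ik}^T\gamma_k)$. Multiply the block by $\theta\in[0,1]$. The third $\theta$-derivative of the smoothed max–min is at most $C\zeta^2\langle|x|^3\rangle_\theta$ in absolute value, where $\langle\cdot\rangle_\theta$ averages with the product of the outer and inner Gibbs weights. This follows by expressing the derivatives as cumulants and applying Hölder's inequality.

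These weights are at most $\exp(4\zeta\sup|x|)$ times those at $\theta=0$, which are independent of the block. By (5), for fixed $\psi$ and $\gamma$, $Ex_{\psi\gamma}^2\le C(K/n)\log^4n$. For a spline block, $\sup|x|\le n^{-c}$. For a normal block, $Ex^6\le15(Ex^2)^3$ and $E\exp(8\zeta\sup|x|)\le C$. In both cases the expected third derivative is at most $n^{-c}K/n$.

The Taylor terms of orders one and two have equal expectations for the two blocks. There are $nJ\le Cn^2/K$ blocks, and the objective is divided by $n$. So the expectation of any bounded function of $M_n$ with three bounded derivatives changes by $o(1)$.

*The normal design.* We use Theorem II.1(i) of Thrampoulidis et al. (2014). For compact index sets, continuous $q$, and $A,g,\tilde g$ with independent standard normal entries,

$$P\big[\min_x\max_y\{y^TAx+q(x,y)\}<z\big]\le2P\big[\min_x\max_y\{|x|g^Ty+|y|\tilde g^Tx+q(x,y)\}\le z\big].$$

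Apply this to the negative of the objective, and take $\gamma=-t\tilde g/|\tilde g|$ in the auxiliary problem. For $\kappa>0$ this point lies in $\Gamma$ with probability tending to one, since every block of $\tilde g$ has squared norm at most $CK$ with that probability. For $\kappa=0$, simply take $\gamma=0$ and $t=0$. By (6), whenever $\sqrt\kappa\,t+\mu\ge0$,

$$M_n(a,\tau,\mu)\le m\{a\rho(\varepsilon)+\tau G+\omega G_1+tG_2,\ \sqrt\kappa\,t+\mu\}+o_p(1).\tag{9}$$

For $a=\mu=0$, exchange the minimum and maximum and apply the inequality directly. The normalized auxiliary value is at least

$$\inf_{t\ge0}\ n^{-1}\min_{|w|\le t|\tilde g|}\{D(e+\Delta+tg+w)-D(\varepsilon)\}.$$

The function of $t$ is convex and converges pointwise to the coercive function $\ell_\tau$. Its infimum therefore converges to $\min\ell_\tau$. With (9), this proves the first assertion for the normal design. Both this assertion and (9) transfer to the spline design.

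*Near maximizers.* For $\psi\in\mathcal N_\tau(\delta)$,

$$M_n(a,\tau+\tau',\mu)\ge M_n(0,\tau,0)-\delta+a\frac{\psi^T\rho(\varepsilon)}n+\tau'\frac{\psi^TG}n-\mu\frac{|\psi|}{\sqrt n}.$$

Use (9) with $t$ fixed at the minimizer of $\ell_\tau$. By Lemma 1, its right side has derivative $(\alpha_\tau,\tau\alpha_\tau,-\nu_\tau)$ in $(a,\tau',\mu)$ at zero. Set one parameter at a time equal to $\pm\sqrt\delta$ to obtain the three limits. If $\kappa=0$, only $\mu>0$ is available, but then $\nu_\tau=1$ and $|\psi|\le\sqrt n$ supplies the other bound.

Since $\mathcal N_\tau(\delta)$ contains midpoints, the parallelogram law gives the claim on the diameter. Finally, $\psi(\varepsilon+\tau G)$ lies in $\mathcal N_\tau(0)\cap\mathcal N_0(3\tau)$ with probability tending to one. Hence $\alpha_\tau\to\alpha_0$. ∎

Let $\tilde\varepsilon=\varepsilon+U/\log n$ have density $h_n$, and put $\rho_n=-h_n'/h_n$.

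**Lemma 3** *We have $|\rho_n|\le\log n$, $|\rho_n'|\le2\log^2n$ and $E\{\rho_n(\tilde\varepsilon)-\rho(\varepsilon)\}^2\to0$. Let $(x,s)$ be independent of $\tilde\varepsilon$, with $Ex=0$ and $\sup|s|\le n^{-c}$. Then, uniformly in $y=\tilde\varepsilon+s$,*

$$E(x\mid y)=\{1+O(n^{-c})\}\{\rho_n(y)E(xs)+O(E(|x|s^2)\log^2n)\},$$

$$E(x^2\mid y)=\{1+O(n^{-c})\}Ex^2.$$

*Proof* The logistic density dominates the absolute values of its first two derivatives. Hence $|h_n'|\le h_n\log n$ and $|h_n''|\le h_n\log^2n$. It follows that

$$h_n(y-s)/h_n(y)=1+s\rho_n(y)+O(s^2\log^2n),$$

and Bayes' formula gives the two displays. Also $\rho_n(\tilde\varepsilon)=E\{\rho(\varepsilon)\mid\tilde\varepsilon\}$. Approximating $\rho$ by bounded continuous functions gives the $L^2$ convergence. ∎

In the next two lemmas, $(V_i,s_i)$ are centred functions of the covariates in $I_0$ satisfying

$$\sup|V_i|\le C,\quad \mathrm{Cov}\,V_i\to\Sigma,\quad \sup|s_i|\le n^{-c},\quad Es_i^2+|EV_is_i|\le n^{-1/2-c}.\tag{10}$$

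We put $y=\tilde\varepsilon+s$.

**Lemma 4** *For each fixed $\vartheta$,*

$$\mathcal L(y-V\vartheta/\sqrt n)-\mathcal L(y)=-\vartheta^TS_n+\tfrac12\alpha\,\vartheta^T\Sigma\vartheta+o_p(1),$$

*where $S_n=V^T\psi(y)/\sqrt n\xrightarrow{d}N(0,\nu^2\Sigma)$.*

*Proof* Put $x=V\vartheta$ and $\sigma_x^2=\vartheta^T\Sigma\vartheta$. Condition on $y$, $G$ and the covariates outside $I_0$. The $x_i$ are then independent and bounded. By Lemma 3, their means are $O(n^{-1/2-c})$ and their variances tend uniformly to $\sigma_x^2$. The Lindeberg theorem gives the following statement.

(∗) If $w$ is a function of the conditioning variables, $|w|=O_p(\sqrt n)$ and $\max|w_i|=o_p(\sqrt n)$, then $x^Tw/\sqrt n$ is conditionally asymptotically normal with mean zero and variance $\sigma_x^2|w|^2/n$.

Since $|y-\varepsilon|=o_p(\sqrt n)$, we have $\psi(y+\tau G)\in\mathcal N_\tau(o_p(1))$. Lemma 2 and (∗) give the limit of $S_n$.

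Write $y^-=y-x/\sqrt n$ and $\mathcal T(y_1,y_2)=x^T\{\psi(y_1)-\psi(y_2)\}/\sqrt n$. We claim that

$$\mathcal T(y^-,y)\to-\alpha\sigma_x^2\quad\text{in probability.}\tag{11}$$

Let $w_\tau=\psi(y+\tau G)-\psi(y)$. By Lemma 2, $w_\tau^TG/n\to\tau\alpha_\tau$. Also $|w_\tau|/\sqrt n\to0$ as $n\to\infty$ and then $\tau\to0$. By (∗), $\mathcal T(y+\tau G,y)\to0$ in the same iterated limit.

Finite Fisher information makes the shift of $\varepsilon$ by $-x/\sqrt n$ contiguous. Hence $\mathcal T(y^-+\tau G,y^-)\to0$ in that limit too.

Next, $y^-+\tau G=y+\tau\{G-x/(\tau\sqrt n)\}$. This shift of $G$ has log likelihood ratio

$$-x^TG/(\tau\sqrt n)-\sigma_x^2/(2\tau^2)+o_p(1).$$

By (∗), $\mathcal T(y+\tau G,y)$ and $x^TG/\sqrt n$ are jointly conditionally asymptotically normal, with covariance $\tau\alpha_\tau\sigma_x^2$. Pass to a subsequence on which $|w_\tau|^2/n$ converges in law. By Le Cam's third lemma (van der Vaart 1998, Theorem 6.6), $\mathcal T(y^-+\tau G,y)$ converges to $-\alpha_\tau\sigma_x^2$ plus a centred mixed normal variable. Its conditional variance is the limit of $\sigma_x^2|w_\tau|^2/n$.

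Subtract the two terms and let $\tau\to0$ to obtain (11). Apply (11) to $\theta x$ on a finite grid of $\theta\in[0,1]$. Monotonicity of subgradients allows integration over $\theta$, which gives the expansion. ∎

**Lemma 5** *With probability tending to one, every minimizer of*

$$D(y+\Delta-V\vartheta/\sqrt n-Z\gamma)$$

*over $|\vartheta|\le\log n$ and $\gamma\in\Gamma$ has $\gamma$ in the interior of $\Gamma$. The same holds with $V=s=0$.*

*Proof* Fix a group $k$ and minimize over $\vartheta$ and the other blocks. The result has the form $\mathcal L_k(\tilde\varepsilon+\Delta_k-Z_k\gamma_k)$. Here $\mathcal L_k$ is convex and depends only on covariates outside $I_k$.

For $|\theta|=\varrho/2$, put $x=-Z_k\theta$ and $y^\theta=\tilde\varepsilon+\Delta_k+x$. Let $\psi\in\Pi$ be a subgradient of $\mathcal L_k$ at $y^\theta$. It maximizes a function that is within $o_p(n)$ of $\psi^T\varepsilon+R(\psi)$, uniformly in $\psi$, $k$ and $\theta$. By Lemma 2, $\psi^T\rho(\varepsilon)/n=\alpha+o_p(1)$ uniformly in $k$ and $\theta$.

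Condition on $y^\theta$ and the covariates outside $I_k$. By (5) and Lemma 3, the $x_i$ are independent, with means $|\theta|^2\{\rho_n(\tilde\varepsilon_i)+o(1)\}$ and variances at most $2|\theta|^2$. So the conditional mean of $x^T\psi$ is $n|\theta|^2\{\alpha+o_p(1)\}$, uniformly.

Each summand is bounded by $C\sqrt K|\theta|\log n$. By Bernstein's inequality, a deviation of $\alpha n|\theta|^2/4$ has probability at most $2\exp(-cK\log^2n)$. Take a union bound over $k$ and an $n^{-2}$-net of the sphere, which has $\exp(CK\log n)$ points. On the net,

$$\mathcal L_k(y^\theta+x)-\mathcal L_k(y^\theta)\ge x^T\psi\ge\alpha n|\theta|^2/2.$$

The left side is $Cn\sqrt K$-Lipschitz in $\theta$, so it is positive on the whole sphere. Thus halving any $\gamma_k$ of norm $\varrho$ strictly lowers the profiled objective. ∎

**Lemma 6** *Let $(w_i,e_i)$, $i\le N$, be i.i.d., where $w_i\in\mathbb R^k$ is centred with identity covariance and $|w_i|^2\le Ck$. Let $\mathcal U(\theta)$ be the average over $i\ne j$ of $|e_i-e_j-(w_i-w_j)^T\theta|-|e_i-e_j|$. For each radius $a$,*

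$$\sup_{|\theta|\le a}|\mathcal U(\theta)-E\mathcal U(\theta)|\le a(C_0\sqrt{k/N}+\Xi),$$

*where $C_0$ is absolute, $\Xi\ge0$, and $(E\Xi^x)^{1/x}\le C(\sqrt{x/N}+x\sqrt k/N)$ for all $x\ge2$.*

*Proof* Consider an average over $\lfloor N/2\rfloor$ disjoint pairs. Symmetrization and contraction bound the expected supremum by an absolute multiple of $a\sqrt{k/N}$. Each summand has variance at most $2a^2$ and is bounded by $Ca\sqrt k$. Bousquet's inequality (Boucheron et al. 2013, Theorem 12.5) gives the stated moment bound for the excess over twice the mean. The process $\mathcal U$ is an average of such processes over permutations, so Jensen's inequality transfers the bound. ∎

*Proof of Theorem 1* Put $b_n=B(n/N)^r$. Since $K_1\ge cKN/n$, the total approximation error with $K_1$ knots has $L^2$ norm at most $C\sqrt pK_1^{-r}\le Cb_n$.

For the first fit, use orthonormal coordinates $\theta$ centred at a feasible spline approximant. Take a feasible $\theta$ with $|\theta|=a\ge4B$. The variable $x=(w_1-w_2)^T\theta$ is a sum of independent centred terms bounded by $4B$, and $Ex^2=2a^2$. Hence $Ex^4\le4(Ex^2)^2$, and Hölder's inequality gives $E|x|\ge a/\sqrt2$.

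The function $z\mapsto E(|\varepsilon-\varepsilon'-z|-|\varepsilon-\varepsilon'|)$ lies between $|z|/2-C$ and $|z|$. Thus $E\mathcal U(\theta)\ge a/3-Cb_n$. For small $c_0$, Lemma 6 bounds the stochastic error by $a/6$ with probability tending to one. By convexity, the first fit has centred $L^2$ error at most $Cb_n$.

Condition on such a fit, and consider the second fit for one group. The errors of the other groups are independent of this group and have variance at most $Cb_n^2$. Let $f$ be the density of their centred sum plus $\varepsilon$, and put $k(z)=\int f(w)f(w+z)\,dw$.

At least half the mass of $f$ lies in an interval of length $Cb_n$, so $k(0)\ge c/b_n$. Also $k\le\sup h$ and $k(0)-k(z)\le z^2\int h'^2/2$. The expected excess pairwise loss at a shift $z$ has second derivative $2k(z)$. It is therefore at most $Cz^2$ everywhere, and at least $cz^2/b_n$ for $|z|\le cb_n^{-1/2}$.

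Take $a=C_1b_n\sqrt{K/N}$. On $|\theta|=a$ all shifts are $O(n^{-c})$, so

$$E\mathcal U(\theta)\ge ca^2/b_n-CK^{-2r}.$$

Lemma 6 with $x=\log n$ bounds the stochastic error by $Ca\sqrt{K/N}$ for all groups simultaneously, with probability tending to one. For large $C_1$, convexity places every minimizer inside the sphere. The comparability of group and component norms completes the proof. ∎

*Proof of Theorem 2* The bound in Theorem 1 is $o(\lambda_n)$, and $\|\cdot\|_*\le\|\cdot\|$. The conclusion follows from (A5) and the triangle inequality. ∎

*Proof of Theorem 3* We may assume that the selected structure is correct. In orthonormal coordinates, the pilot Gram matrix used for $\hat\eta$ differs from the identity by $O_p(K/\sqrt N)$. The normal equations then give

$$|\hat\eta-\eta|=O_p(\sqrt{K/N}+K^{-r})=o_p(\lambda_n).$$

Condition on a pilot sample for which this error and those in Theorem 1 are at most $\lambda_n$. Up to a constant, the residual in (2) equals

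$$\tilde\varepsilon+s+\Delta-V\vartheta/\sqrt n-Z\gamma,$$

where $\vartheta=\sqrt n(\tilde\beta+t-\beta_0)$ and

$$s=\sum_{j\in I_0\ \mathrm{nonlinear}}(f_{0j}-\tilde f_j)+(\beta_0-\tilde\beta)^T\hat\eta .$$

We may centre $s$ and $V$, since $D$ is location invariant. We have $|s|\le C\lambda_n$ and $\sup|s|\le C\sqrt K\lambda_n$. As $s$ is additive in $X^{(1)}$, it is orthogonal to $X^{(2)}-\eta$. Hence

$$|EV_is_i|\le C|\hat\eta-\eta|\,|s|\le C\lambda_n^2.$$

Also $\sup|\hat\eta-\eta|\le C\sqrt K\lambda_n$. Because $r>1/2$, (10) holds.

Convex functions that converge pointwise as in Lemma 4 have minimizers within $o_p(1)$ of the minimizer of the quadratic (Hjort and Pollard 1993). So all minimizers with $\gamma\in\Gamma$ satisfy $\vartheta=(\alpha\Sigma)^{-1}S_n+o_p(1)$. By Lemma 5 and convexity, they are exactly the unconstrained minimizers with probability tending to one. The limiting covariance is $(\nu/\alpha)^2\Sigma^{-1}=v\Sigma^{-1}$.

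For the Wilcoxon score, the density $f$ of $W=\varepsilon_\omega+tG$ is at most $1/(t\sqrt{2\pi})$. Thus $w-\sqrt\kappa\,t\varphi\{F(w)\}$ is nondecreasing when $\kappa\le\pi/6$. Lemma 1 gives $\nu=1$ and $\alpha=\sqrt{12}\int f^2$. Finally,

$$\int f^2=\frac1{2\sqrt\pi\,t}E\exp\{-(\varepsilon_\omega-\varepsilon'_\omega)^2/(4t^2)\},$$

so the equation $t\alpha=\sqrt\kappa$ is (4). ∎

*Proof of Theorem 4* **The LS limit.** Let $M$ project onto the orthogonal complement of the columns of $(1,Z)$. By Lemma 5, $Z$ has full column rank with probability tending to one, so $\mathrm{tr}M/n\to\bar\kappa$. We first show that

$$|M\Delta|^2/n\to\bar\kappa\omega^2,\qquad \max_i|(M\Delta)_i|=o_p(\sqrt n).\tag{12}$$

This is immediate if $\omega=0$. Otherwise put $w_i=(Z_i^T,\Delta_i/\sqrt{E\Delta_i^2})^T$ and $\mathcal R=(n^{-1}\sum w_iw_i^T+zI)^{-1}$, with $z>0$. Independence of the blocks and (5) give $E(u^Tw_i)^4\le CK$ for unit vectors $u$. They also give $\mathrm{Var}(w_i^TAw_i)\le CKn$ for matrices $A$ of operator norm at most one.

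With $\mathcal R_i$ omitting observation $i$, the Sherman–Morrison formula yields

$$1-z\,u^T\mathcal Ru=\frac1n\sum_i\frac{(u^T\mathcal R_iw_i)(w_i^Tu)}{1+w_i^T\mathcal R_iw_i/n}.$$

The Efron–Stein inequality gives $\mathrm{Var}(u^T\mathcal Ru)=O(K/n)$ and $\mathrm{Var}(\mathrm{tr}\mathcal R/n)=O(1/n)$. Since $K^2=o(n)$, taking expectations gives

$$E(u^T\mathcal Ru)\{z+(1+E\,\mathrm{tr}\mathcal R/n)^{-1}\}\to1$$

uniformly in $u$. Summing over a basis shows that $u^T\mathcal Ru$ converges in probability to the positive root $x$ of $x\{z+(1+\kappa x)^{-1}\}=1$. This root tends to $1/\bar\kappa$ as $z\to0$. For the last coordinate vector $u$, we have $|M\Delta|^2/n\le E\Delta_i^2/(u^T\mathcal Ru)$. Hence $|M\Delta|^2/n\le\bar\kappa\omega^2+o_p(1)$.

For the reverse bound, apply Lemmas 2 and 5 with $\varphi=\Phi^{-1}$, artificial $N(0,\sigma_0^2)$ errors and $V=s=0$. By Lemma 1, $\ell(t)+\sigma_0=(\sigma_0^2+\omega^2+t^2)^{1/2}-\sqrt\kappa\,t$. Therefore

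$$n^{-1}\min_\gamma D(\tilde\varepsilon+\Delta-Z\gamma)\to\{\bar\kappa(\sigma_0^2+\omega^2)\}^{1/2}.$$

Letting $\sigma_0\to0$ gives $D(M\Delta)/n\ge\sqrt{\bar\kappa}\,\omega-o_p(1)$. Together with the upper bound, this puts $M\Delta$ within $o_p(\sqrt n)$ of $\sqrt{\bar\kappa}\,\omega$ times a permutation of the normal scores. This proves (12).

The errors are independent of $(M,\Delta)$. By truncation, $|M\varepsilon|^2/n\to\bar\kappa\sigma^2$ and $\max_i|(M\varepsilon)_i|=o_p(\sqrt n)$. Also $\varepsilon^TM\Delta/n\to0$ and $V^TMV/n\to\bar\kappa\Sigma$. Applying (∗) with $w=M(y+\Delta)$ gives the LS limit.

From now on $\varphi$ is the Wilcoxon score. The ARE depends only on the law of $\varepsilon_\omega$, which satisfies (A4), so we take $\omega=0$. For $\kappa=0$ we use the inequality of Hodges and Lehmann (1956): every density $f$ satisfies $12\,\mathrm{Var}_f(\int f^2)^2\ge108/125=0.864$.

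For $\kappa>0$, centre and rescale the error so that $t_\kappa=1$, and write $\varsigma$ for its variance. Then

$$W=\varepsilon+G,\qquad \mathrm{ARE}=\kappa\varsigma/\bar\kappa .$$

**Structure of the optimizer.** Put $\chi=-g$, $T=W-\chi$ and $L=\sqrt{12\kappa}/\nu\ge\sqrt{12\kappa}$. Lemma 1 gives

$$E\chi=0,\qquad E\chi^2=E\chi G=\kappa .$$

The subgradient condition says that $\chi$ belongs to

$$\mathcal C=\Big\{\xi: E\xi\xi'\le L\int(u-\tfrac12)Q_{\xi'}\ \text{ for all }\xi'\in L^2\Big\},$$

with equality at $\xi'=T$. So $\chi$ is the projection of $W$ onto $\mathcal C$. This set is closed, convex and law invariant. Rearrangement and uniqueness of the projection show that $\chi$ is nondecreasing in $W$. As $T$ is also nondecreasing, $0\le\chi'\le1$ and $E\chi'(W)=\kappa$.

Let $F,f$ be the distribution function and density of $W$. Testing with indicators gives

$$E\{\chi1(W>w)\}\le\tfrac12LF(w)\{1-F(w)\}.\tag{13}$$

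In particular $|\chi|\le L/2$, by letting $w\to\pm\infty$. Integrate (13) against $T'(w)\,dw$. The equality at $\xi'=T$ forces equality in (13) almost everywhere on $\{T'>0\}$. Differentiating twice on this set gives $\chi'=Lf$ almost everywhere there. Consequently

$$A:=E\chi T=\frac L2\int F(1-F)T'\,dw=\frac{L^2}2\int_0^1u(1-u)\Big\{\frac1{\chi'(Q_W(u))}-1\Big\}du.\tag{14}$$

**Upper bounds for $A$.** We have $E\chi\varepsilon=A$ and $E(\chi-\kappa G)^2=\kappa\bar\kappa$. The Cauchy–Schwarz inequality gives $A^2\le\kappa\bar\kappa\varsigma$.

Put $\bar p(L)=P(|G|\le L/2)$. Since $0\le\chi'\le1$ and $\int\chi'\le L$, the function $x\mapsto E\chi(x+G)$ has slope at most $\bar p(L)$. Hence $A\le\bar p(L)\varsigma$ and $\kappa\le\bar p(L)$. With $z=\Phi^{-1}\{(1+\kappa)/2\}$, we obtain

$$\mathrm{ARE}\ge\max\Big\{\frac{A^2}{\bar\kappa^2},\ \frac{\kappa A}{\bar\kappa\,\bar p(L)}\Big\},\qquad L\ge\max(\sqrt{12\kappa},\,2z).\tag{15}$$

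By concavity of $\bar p$, the ratio $L/\bar p(L)$ is increasing.

**Lower bounds for $A$.** Apply the Cauchy–Schwarz inequality in (14), using $\int_0^1\sqrt{u(1-u)}\,du=\pi/8$ and $E\chi'=\kappa$. This gives

$$A\ge\frac{L^2}{12\kappa}\Big(\frac{3\pi^2}{32}-\kappa\Big),\qquad \frac{3\pi^2}{32}>0.925.\tag{16}$$

For a second bound, let $I=\Phi'\circ\Phi^{-1}$, which is concave. Jensen's inequality gives

$$f(w)=EI\{\Phi(w-\varepsilon)\}\le I\{F(w)\},\tag{17}$$

a form of the isoperimetric bound of Bakry and Ledoux (1996).

The even function $k=\Phi(1-\Phi)/\Phi'$ decreases on $(0,\infty)$. To check this, put $j=\Phi'k'$. Then $j(0)=j(\infty)=0$ and $j'=\Phi(1-\Phi)-2\Phi'^2$, so $j'(0)<0$ and $j'(\infty)=0$. Further, $j''(x)/\Phi'(x)=1-2\Phi(x)+4x\Phi'(x)$ is first positive and then negative. Thus $j'$ is first negative and then positive, and $j<0$.

By (14) and (17),

$$A\ge\frac L2\int_0^1k\{\Phi^{-1}(u)\}\,T'\{Q_W(u)\}\,du.$$

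The last factor lies in $[0,1]$ and integrates to $\bar\kappa$. The integral is smallest when this factor is the indicator of the two tails. Therefore $A\ge L\Theta(z)$, where

$$\Theta(z)=\int_z^\infty\Phi(1-\Phi)=\Phi'(z)\{2\Phi(z)-1\}-z\Phi(z)\{1-\Phi(z)\}+\frac{1-\Phi(\sqrt2z)}{\sqrt\pi}.$$

Combining this with (15) gives

$$\mathrm{ARE}\ge\frac{\kappa L}{\bar p(L)}\cdot\frac{\Theta(z)}{\bar\kappa}.\tag{18}$$

**The lower bound in (i).** We consider four ranges.

For $\kappa\le0.66$, (15) and (16) give $\mathrm{ARE}\ge\{(0.925-\kappa)/\bar\kappa\}^2\ge(0.265/0.34)^2>0.6$.

For $0.66\le\kappa\le0.76$, they give

$$\mathrm{ARE}\ge\frac{\kappa(0.925-\kappa)/\bar\kappa}{P(G^2\le3\kappa)}.$$

The numerator and denominator are both concave in $\kappa$. Bound the denominator by its tangent at $\kappa=0.75$. At the two endpoints this tangent is below 0.8432 and 0.8691, while the numerator is at least 0.5144 and 0.5225. Both ratios exceed 0.6, and concavity covers the interval.

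For $0.76\le\kappa\le0.9$, use (18) with $L$ replaced by $\sqrt{12\kappa}$. The first factor increases with $\kappa$. The second equals $E\{k(G)\mid G>z\}/2$ and decreases. The following lower bounds, each pair having product above 0.6, cover this range.

| Interval | First factor at left end | Second factor at right end |
|---|---|---|
| [0.76, 0.77] | 2.641 | 0.2285 |
| [0.77, 0.80] | 2.685 | 0.2239 |
| [0.80, 0.85] | 2.820 | 0.2149 |
| [0.85, 0.90] | 3.051 | 0.2033 |

For $\kappa\ge0.9$, use $L\ge2z$ in (18). This gives

$$\mathrm{ARE}\ge\Phi(z)\mu(z),\qquad \mu(z)=E\{z(G-z)\mid G>z\}.$$

Here $\mu(z)$ is the mean of the density proportional to $\exp\{-x-x^2/(2z^2)\}$ on $x>0$. It therefore increases with $z$, and $\mu(z)=1-2z^{-2}+O(z^{-4})$. At $\kappa=0.9$ the bound exceeds $0.95\times0.687>0.6$. This proves $e(\kappa)\ge3/5$. Since $z^2\sim2\log(1/\bar\kappa)$, it also proves the lower bound in (iv).

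**Normal errors, and the upper bounds in (i) and (iv).** Now scale so that $W$ is standard normal. For $a>0$ let $L_a=a/\{\Phi(a)-1/2\}$. Define $\chi_a(w)=w$ for $|w|\le a$ and $\chi_a(w)=L_a\{\Phi(w)-1/2\}$ otherwise.

Both $\chi_a$ and $T_a=w-\chi_a$ are nondecreasing. Concavity of $\Phi$ on $[0,a]$ gives (13) with $L=L_a$, and equality holds for $|w|\ge a$. By rearrangement and integration by parts, $\chi_a$ satisfies the subgradient condition at $T_a$.

Put $\kappa=E\chi_a'(W)$ and $A_a=E\chi_aT_a=\kappa-E\chi_a^2$. With $t^2=1-A_a/\kappa$ and error variance $1-t^2$, all the conditions of Lemma 1 hold. Hence

$$\mathrm{ARE}=\frac{\kappa A_a}{\bar\kappa(\kappa-A_a)},\quad \bar\kappa=2\int_a^\infty(1-L_a\Phi')\Phi',\quad A_a=L_a\int_a^\infty\Phi(1-\Phi)(1-L_a\Phi').\tag{19}$$

At $a=1.5$ we get $\bar\kappa\approx0.100506$, $A_a\approx0.072282$ and $\mathrm{ARE}\approx0.7820$. This completes (i).

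As $a\to\infty$, $\kappa$ varies continuously and tends to one, with $a^2\sim2\log(1/\bar\kappa)$. Formula (19) gives $\mathrm{ARE}=\mu(a)+o(a^{-2})$. This completes (iv).

**Part (ii).** Return to the original scale. For $\kappa\le\pi/6$ we have $1/v=12(\int f^2)^2$, where $f$ is the density of $\varepsilon+\sqrt{\kappa v}\,G$. The Hodges–Lehmann inequality gives $\sigma^2+\kappa v\ge0.864v$, which is the lower bound.

For the upper bound, take $h(x)=\frac34(1-x^2)_+$. It has variance $1/5$, $\int h^2=3/5$ and $\int h'^2=3/2$. With $t^2=\kappa v=O(\kappa)$, Plancherel's identity gives $\int f^2=\frac35-\frac32t^2+o(t^2)$. Therefore

$$\sigma^2/v+\kappa=12(\tfrac15+t^2)\Big(\int f^2\Big)^2=0.864+o(\kappa).$$

Convolving $h$ with a narrow normal density makes (A4) hold. The root of (4) and the variance change continuously under this smoothing, so (ii) follows.

**Part (iii).** Scale again so that $t_\kappa=1$. Suppose $\varsigma\le1$, and let $\varepsilon_0=\pm\sqrt\varsigma$ with equal probabilities, independently of $\varepsilon$. Primes denote independent copies. Positive definiteness of the Gaussian kernel gives

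$$Ee^{-(\varepsilon-\varepsilon')^2/4}\ge2Ee^{-(\varepsilon-\varepsilon_0)^2/4}-Ee^{-(\varepsilon_0-\varepsilon_0')^2/4}.$$

The first expectation on the right equals $e^{-\varsigma/4}E\{e^{-\varepsilon^2/4}c(\varepsilon^2)\}$, where $c(x)=\cosh(\sqrt{\varsigma x}/2)$. Since $c''\ge0$ and $c'\le\varsigma c/8$, we have $c''-c'/2+c/16\ge0$. Thus $e^{-x/4}c(x)$ is convex. Jensen's inequality and (4) give

$$\sqrt{\pi\kappa/3}\ge(1+e^{-\varsigma})/2,$$

with equality for the two-point law. Hence $\varsigma\ge-\log(2\sqrt{\pi\kappa/3}-1)$.

For $\kappa\ge0.45$ this lower bound is less than one, so it also holds when $\varsigma>1$. Smoothing the two-point law by a narrow normal density shows that it is sharp under (A4). ∎

*Proof of Remark 2* By (17), rescaled, $\Phi^{-1}\circ F$ is $1/t$-Lipschitz when $W=\varepsilon_\omega+tG$. The last condition of Lemma 1(a) therefore holds for every $\kappa<1$. So $v$ is the classical normal-scores variance at the law of $W$. Chernoff and Savage (1958) showed that this variance is at most $\mathrm{Var}\,W$. Thus $v\le\sigma^2+\omega^2+\kappa v$, which is $\mathrm{ARE}\ge1$. ∎
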